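# Robust Stability Singles Out the Optical Parametric Amplifier among Two-Mode Cubic Hamiltonians in a Resonant Cavity with Equal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which cubic Hamiltonians a lossy two-mode cavity can contain while remaining robustly mean square stable. For a resonant cavity with equal loss rates, the only nonzero one, up to Bogoliubov transformations, is that of the optical parametric amplifier. For any other, an arbitrarily narrow sector contains a time-independent perturbation under which the mean square amplitude can grow by an arbitrarily large factor in an arbitrarily short time. For general quadratic terms and linear couplings, stability forces a nonzero cubic part to be equivalent to the amplifier Hamiltonian plus a cubic in the fundamental mode alone. A polynomial Lyapunov operator with positive definite leading form can exist only if this extra term vanishes.

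## I. Introduction

Robust stability theory for open quantum systems usually starts from a linear system with parameters $(S,L,H)$ and adds an unknown Hamiltonian whose gradient obeys a sector bound. Small gain and Popov conditions for such systems appear in [1]–[3], and perturbations in Weyl form are treated in [4].

In [1], Petersen extends the small gain condition to nonlinearities in several variables, in order to study the optical parametric amplifier (OPA). The OPA Hamiltonian is cubic and violates every sector bound. The conclusion of [1] is therefore confined to a semi-classical region of field amplitudes. For the ideal OPA this restriction can be removed, because its Hamiltonian commutes with the well-known Manley–Rowe quantity $a_1^*a_1+2a_2^*a_2$. This raises the question of how large a class of two-mode cubic Hamiltonians a global version of [1] could cover.

We show that, in a resonant cavity with equal loss rates, it could cover only the OPA and its Bogoliubov transforms. A Manley–Rowe law is thus necessary as well as sufficient. For arbitrary quadratic terms and linear couplings, we reduce the candidates to an explicit family, and show that only the OPA can admit a polynomial Lyapunov operator with positive definite leading form.

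Sufficient conditions for moment bounds in polynomial bosonic systems are given in [5]. Examples of divergent photon number are given in [6], and self-adjointness is studied in [7]. Our results concern necessary conditions for stability, and require no self-adjointness. On the classical side, the complete cubic Hamiltonian flows with one degree of freedom are determined in [8]. Our classification for two degrees of freedom refines the theorem of Kaplan and Yorke [9] that a homogeneous quadratic vector field has an invariant line.

The candidates left by this classification have chains of heteroclinic orbits along which the amplitude increases. That a small Hamiltonian perturbation of variable sign can select the turns of such a chain is due to Bolotin and Negrini [10, Theorem 1.3], who treat periodic chains. We construct amplifying chains and prove that a damped quantum state follows them. The comparison with classical motion uses Egorov's method [11], [12], with the derivative bounds it needs proved here.

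## II. Robust Stability of Quantum Systems with Cubic Hamiltonians

Let $a_j=(\hat q_j+i\hat p_j)/\sqrt2$, $j=1,2$, be annihilation operators. Write $x=(q_1,p_1,q_2,p_2)$, and let $\operatorname{Op}$ denote Weyl quantization. We consider systems with $S=I$, a coupling vector $L$ linear in the $a_j,a_j^*$, and

$$H=\operatorname{Op}(h+h_0)+f. \tag{1}$$

Here $h$ is a real homogeneous cubic, $h_0$ is a real polynomial of degree at most two, and $f$ is uncertain. The cavity is called *balanced* if $L=\sqrt\kappa\,(a_1,a_2)^T$ with $\kappa>0$ and $\deg h_0\le1$. This describes a resonant cavity with equal losses and an arbitrary constant drive.

The OPA Hamiltonian $i\chi(a_2^*a_1^2-a_1^{*2}a_2)$ has symbol

$$h_\chi=\frac{\chi}{\sqrt2}\left[p_2(q_1^2-p_1^2)-2q_2q_1p_1\right].$$

Two cubics are *equivalent* if they differ by a linear symplectic change of variables, that is, by a Bogoliubov transformation.

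Fix $\delta_1,\delta_2>0$. For $\gamma>0$, let $\mathcal W$ consist of the symmetric operators $f$ that map the Schwartz space $\mathcal S$ into itself and satisfy, as forms on $\mathcal S$,

$$\sum_i[a_i,f]^*[a_i,f]\le\frac{a_1^*a_1+a_2^*a_2}{\gamma^2}+\delta_1,\qquad \sum_{i,j}[a_i,[a_j,f]]^*[a_i,[a_j,f]]\le\delta_2. \tag{2}$$

For the power series used in [1], with $z_i=a_i^*$, the mixed commutators vanish and (2) reduces to the two conditions imposed there.

The generator is $\mathcal G(A)=i[H,A]+\frac12L^\dagger[A,L]+\frac12[L^\dagger,A]L$. A *trajectory* is a weakly continuous family $\varrho_t\ge0$, with $\operatorname{Tr}\varrho_t\le1$, such that

$$\frac{d}{dt}\operatorname{Tr}\varrho_tA=\operatorname{Tr}\varrho_t\mathcal G(A)$$

whenever $A$ has a Schwartz symbol. We write $\langle A\rangle_t=\operatorname{Tr}\varrho_tA$ and

$$N=|\hat x|^2=\sum_j(a_j^*a_j+a_ja_j^*)\ge2.$$

**Definition 1** (cf. [1]). The system is *robustly mean square stable* if there are $c_1,c_2>0$ and $c_3\ge0$ such that, for each $f\in\mathcal W$ and each initial state with $\langle N\rangle_0<\infty$, some trajectory of trace one satisfies

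$$\langle N\rangle_t\le c_1e^{-c_2t}\langle N\rangle_0+c_3\qquad(t\ge0). \tag{3}$$

**Definition 2.** For a given $f$, the system has *unbounded overshoot* if, for all $K,t_0>0$, there are a pure Gaussian initial state and a time $T\le t_0$ such that every trajectory from that state satisfies $\langle N\rangle_T\ge K\langle N\rangle_0$.

Unbounded overshoot rules out (3), even with constants depending on $f$.

**Theorem 1.** *For a balanced cavity, the following are equivalent.*

1. *The system is robustly mean square stable for some $\gamma>0$.*
2. *The cubic $h$ is equivalent to $h_\chi$ for some $\chi\ge0$.*
3. *The Hamiltonian flow of $h$ conserves a positive definite quadratic form.*

*If these fail, then for every $\gamma>0$ some $f\in\mathcal W$ produces unbounded overshoot.*

**Theorem 2.** *Let $h_0$ and $L$ be arbitrary as in (1), let $f=0$, and let $h\ne0$.*

*(a) The system has unbounded overshoot unless $h$ is equivalent to $h_\chi+C(q_1,p_1)$ for some $\chi>0$ and some cubic form $C$.*

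*(b) Suppose $\mathcal G(V)+cV\le\lambda$ on $\mathcal S$ for real $c,\lambda$, where the symbol of $V$ is a nonconstant real polynomial with positive definite leading form. Then $h$ is equivalent to $h_\chi$ for some $\chi>0$.*

The proofs rest on five lemmas. Let $X_k$ be the Hamiltonian vector field of $k$, so that $\dot q=k_p$ and $\dot p=-k_q$. Put $\|\varphi\|_n=\max_{|\alpha|\le n}\sup|\partial^\alpha\varphi|$.

We use the Calderón–Vaillancourt theorem and the remainder estimate for the Weyl product [11, Appendix], [12, Chapter 4]. For a fixed integer $M_0$, these give

$$\|\operatorname{Op}\varphi\|\le\text{const}\,\|\varphi\|_{M_0},$$

$$\|i[\operatorname{Op}k,\operatorname{Op}\varphi]-\operatorname{Op}(X_k\cdot\nabla\varphi)\|\le\text{const}\,\|\varphi\|_{M_0}\max_{3\le|\alpha|\le M_0}\sup|\partial^\alpha k|,$$

when $\varphi$ is Schwartz and the derivatives of $k$ of order at least three are bounded. Set $M=M_0+2$.

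The terms of $\mathcal G$ involving $h_0$ and $L$ act on symbols exactly as $Dx\cdot\nabla$ plus a constant coefficient operator of order at most two. Here $D$ is a constant matrix, equal to $-\kappa I/2$ for a balanced cavity. Suppose that $f=\operatorname{Op}F$, that the derivatives of $F$ of orders $3,\dots,M$ are bounded by one, and that $\varphi_t$ is transported by the flow of $h+F$. Then

$$\|\operatorname{Op}\partial_t\varphi_t+\mathcal G(\operatorname{Op}\varphi_t)\|\le\text{const}\,\big(\|\varphi_t\|_M+\|Dx\cdot\nabla\varphi_t\|_M\big). \tag{4}$$

**Lemma 1.** *Let $\varphi_t$, $0\le t\le T$, be a smooth family of real symbols supported in a compact set. Suppose that*

*(a) $\int_0^T\|\operatorname{Op}\partial_t\varphi_t+\mathcal G(\operatorname{Op}\varphi_t)\|\,dt\le1/4$;*

*(b) $\langle\operatorname{Op}\varphi_0\rangle_0\ge3/4$;*

*(c) $\|\varphi_T\|_M\le1$, and $\varphi_T$ vanishes for $|x|<r$, where $r\ge1$.*

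*Then every trajectory has $\langle N\rangle_T\ge c_0r^2$, where $c_0>0$ is an absolute constant.*

*Proof:* By (a) and (b), $\langle\operatorname{Op}\varphi_T\rangle_T\ge1/2$. The symbol $k=\varphi_T/|x|^2$ has $\|k\|_M=O(r^{-2})$, and

$$\operatorname{Op}\varphi_T=\sum_j\hat x_j(\operatorname{Op}k)\hat x_j-\tfrac14\operatorname{Op}(\Delta k)\le\text{const}\,r^{-2}N.\qquad\Box$$

Let $\Phi_s$ be the flow of $X_h$. We say that $h$ has *property (B)* if, for some $K$, the bound $|\Phi_sz|\le K|z|$ holds whenever $s\ge0$ and $\Phi_sz$ exists. If $z(s)$ is a solution, so is $-z(-s)$. Hence (B) implies that the flow is complete and

$$K^{-1}|z|\le|\Phi_sz|\le K|z|\qquad(s\in\mathbb R). \tag{5}$$

**Lemma 2.** *If (B) fails, then the system with $f=0$ has unbounded overshoot, for any $h_0$ and $L$.*

*Proof:* Given $K$, choose $z_0$ and $s>0$ with $|\Phi_sz_0|>K|z_0|$. Let $0\le\theta\le1$ be a bump function equal to one near $z_0$. Take its support so small that its image under $\Phi_s$ exists and lies in $|z|>K|z_0|$.

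Put $\varphi_t(x)=\theta(\Phi_{-Rt}(x/R))$, extended by zero, and $T=s/R$. The right side of (4) stays bounded as $R\to\infty$. For large $R$, Lemma 1 therefore applies to the coherent state centred at $Rz_0$, with $r=KR|z_0|$. This state has $\langle N\rangle_0=R^2|z_0|^2+2$. $\Box$

**Lemma 3.** *A nonzero cubic with property (B) is equivalent to*

$$k\left[p_2(q_1^2-p_1^2)-2\sigma q_2q_1p_1\right]+C(q_1,p_1),\qquad k>0,\quad\sigma=\pm1. \tag{6}$$

*Proof:* We begin with two observations.

(i) *In one or two degrees of freedom, a cubic with a real linear factor and bounded orbits is zero.* Choose the factor as a canonical coordinate $q$, so that $h=qG$. On $q=0$, only the conjugate coordinate moves, with $\dot p=-G$. A scalar polynomial equation whose solutions are all bounded on $\mathbb R$ is trivial. Hence $h=q^2m$ with $m$ linear. The equation $\dot q=m_pq^2$ forces $m_p=0$. Then $X_h$ is constant along orbits, so it vanishes.

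(ii) *If the time derivative of a linear function is semidefinite, it is zero.* The orbits meeting the open unit ball form a bounded invariant open set. Since the flow preserves volume, the derivative has integral zero over this set.

Now let $e\neq0$ be an equilibrium. Choose canonical pairs $(q,p)$ and $(u,v)$ so that $e$ lies on the positive $p$-axis. Then

$$h=pQ(q,u,v)+P(q,u,v),$$

with $Q$ quadratic and $P$ cubic, and $\dot q=Q$. Adding multiples of $q$ to $u$ and $v$ extends to a symplectic map fixing $e$. We use such shifts to simplify $Q$.

On $p>0$, use the projective coordinates $(q,u,v)/p$, denoted again by $(q,u,v)$, and the time element $p\,ds$. In this chart $h=p^3(Q+P)$ and $(\log p)'=\Lambda:=-Q_q-P_q$. The projected vector field is

$$Y=\big(Q-q\Lambda,\ \ Q_v+P_v-u\Lambda,\ \ -Q_u-P_u-v\Lambda\big).$$

Its zeros are equilibria of $X_h$, since $X_h(z)=\lambda z$ with $\lambda\ne0$ gives an unbounded orbit. We distinguish cases by the rank of $Q_0=Q(0,u,v)$.

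*Rank zero.* The hyperplane $q=0$ is invariant, and on it $(u,v)$ follows the flow of $P(0,u,v)$. Every binary cubic has a real linear factor, so this one vanishes by (i). Then $q$ divides $h$, contradicting (i).

*Rank one.* We may take $Q=au^2+bqv+cq^2$ with $a\ne0$. Let $\alpha$ be the coefficient of $v^3$ in $P$.

Suppose first that $\alpha=0$. In the original coordinates the plane $q=u=0$ is invariant, with

$$\dot v=-P_u(0,0,1)v^2,\qquad\dot p=-bpv-P_q(0,0,1)v^2.$$

Boundedness makes all three coefficients zero, so $h$ is affine in $(p,v)$. Thus $\omega=(q,u)$ follows the flow $\phi_s$ of a planar quadratic field $Z$ with first component $Q$. Differences of momenta evolve by $(D\phi_s)^{-T}$, which must therefore be bounded in $s$. Differentiating $\phi_s(\tau\omega)=\tau\phi_{\tau s}(\omega)$ at $\tau=1$ gives

$$\omega-sZ(\omega)=(D\phi_s(\omega))^{-1}\phi_s(\omega).$$

Hence $Z=0$, contrary to $a\ne0$.

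Suppose next that $\alpha\ne0$ and $b\ne0$. A shift of $v$ removes $c$. Rescaling the coordinates and time, with a reversal of time if needed, gives $Q=u^2-qv$ and $\alpha=1$. In the chart, put $(q,u,v)=(r^4,r^3U,r^2V)$ with $r>0$. The invariant surface $h=0$ becomes $U^2=V-V^3+O(r)$. For small $r$, it contains a cylinder close to the oval $U^2=V-V^3$, $0\le V\le1$. On this cylinder,

$$U'=r(3V^2-1)+O(r^2),\qquad V'=-2rU+O(r^2),$$

$$r'=-\tfrac14r^3(V+V^3)+O(r^4),\qquad(\log p)'=r^2V+O(r^4).$$

One revolution therefore changes $r$ by $-k_1r^2+O(r^3)$ and $\log p$ by $k_2r+O(r^2)$, with $k_1,k_2>0$. After $n$ revolutions $r$ has order $1/n$. Hence $p\to\infty$, contrary to (B).

The remaining possibility is $\alpha\ne0$ and $b=0$. Here $c\ne0$ by (ii). Near the origin, $Y_3=0$ gives $u=O(q^2+v^2)$. The equation $Y_2=0$ then reads $3\alpha v^2=O(q^2+|qv|+|v|^3)$, so $v=O(q)$. Consequently

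$$Y_2=Y_3=0\quad\Longrightarrow\quad(u,v)=O(q),\quad Y_1=3cq^2+O(q^3). \tag{7}$$

*Rank two.* After a shift, $Q=Q_0(u,v)+cq^2$. Now $Y_2=Y_3=0$ gives $(u,v)=O(q^2)$, and (7) holds again.

We claim that some equilibrium has rank two and $c=0$. Otherwise (7) holds with $c\ne0$ at every equilibrium. Each zero of $Y$ is then isolated. It can be removed, without creating another, by adding $(c\theta,0,0)$, where $\theta\ge0$ is a bump function of small support with $\theta(0)>0$.

The tangential part of $X_h$ on $S^3$ is an even vector field, represented in each chart by a positive multiple of $Y$. Removing its finitely many zeros in antipodal pairs and normalizing gives an even unit tangent field. As a map $S^3\to S^3$, this field is homotopic to the identity. It also factors through $\mathbb{RP}^3$, and so has even degree. This contradiction proves the claim.

At such an equilibrium, (ii) lets us take $Q=auv$ with $a\ne0$. The linear part of $Y$ is $(0,au,-av)$. By the centre manifold theorem, there is a locally invariant $C^2$ curve tangent to the $q$-axis.

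If the origin were an isolated zero, half of this curve would be an orbit tending to the origin in one time direction. Along it $Q+P\to0$ and $p$ is bounded, so the conserved quantity $h$ is zero. The cone over this half curve would then be an invariant surface on which $h=0$. Its tangent planes are close to the $(q,p)$-plane, so it is symplectic. This forces $X_h=0$ on the surface, a contradiction.

There are therefore equilibria $(q_n,u_n,v_n)\to0$ with $q_n\neq0$ and $(u_n,v_n)=O(q_n^2)$. At these points $Q=P=0$. Passing to a subsequence, we may assume $v_n=0$, the case $u_n=0$ being symmetric. If $u_n\ne0$ infinitely often, the binary cubic $P(q,u,0)$ has infinitely many root directions. Then $v$ divides $h$, contradicting (i). So $\nabla h$ vanishes on infinitely many lines of the plane $u=v=0$, and hence on all of it. Thus

$$h=pQ_0(u,v)+qQ_1(u,v)+C(u,v).$$

No nontrivial combination of $Q_0$ and $Q_1$ vanishes, because rank zero has been excluded. By (ii), every such combination is indefinite. The determinant is a Lorentzian form on the space of binary quadratic forms, so the orthogonal complement of their span is generated by a definite form. An $SL_2$ change of variables makes that form a multiple of $u^2+v^2$. The span is then that of $u^2-v^2$ and $uv$. A symplectic change in $(q,p)$ gives (6). $\Box$

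For the cubic (6), the plane $\Pi=\{q_1=p_1=0\}$ consists of equilibria. Each nonzero $b\in\Pi$ has normal eigenvalues $\pm2k|b|$. Its two incoming and two outgoing directions divide the normal plane into four quadrants.

**Lemma 4.** *Suppose that (6) has property (B). Then $\sigma=1$.*

*If also $C\ne0$, there are distinct rays $\mathcal R_0,\mathcal R_1$ with the following property. Given any $K$ and any conic neighbourhoods of these rays, there are nonzero $b_0,\dots,b_m\in\Pi$ and heteroclinic orbits $\Gamma_j$ from $b_{j-1}$ to $b_j$ such that*

- *$|b_m|\ge K|b_0|$;*
- *$b_j$ lies in the given neighbourhood of $\mathcal R_{j\bmod2}$;*
- *for $0<j<m$, the sign of $h$ in the quadrant at $b_j$ between $\Gamma_j$ and $\Gamma_{j+1}$ is $(-1)^j$.*

*Proof:* If $C=0$ and $\sigma=-1$, the ray $p_1=p_2=0$, $q_1=\sqrt2q_2>0$ carries an unbounded orbit. So assume $C\ne0$. Write

$$q_1+ip_1=\rho e^{i\psi},\quad C=\rho^3c(\psi),\quad\beta=\sigma q_2+ip_2,\quad\bar\beta e^{2i\psi}=\tilde w+iw.$$

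Then $h=\rho^2(\rho c-kw)$, $\dot\beta=\sigma k\rho^2e^{2i\psi}$ and $\rho^2\dot\psi=-2h-\rho^3c$. Where $h=0$, $\rho>0$ and $c\ne0$, we can use $\psi$ as the independent variable. This gives

$$\dot\psi=-\rho c,\qquad\rho=\frac{kw}{c},\qquad\tilde w=\frac{w'}2,\qquad w''+\Big(4+\frac{2\sigma k^2}{c(\psi)^2}\Big)w=0. \tag{8}$$

Conversely, a solution of this linear equation defines an orbit on any interval where $w/c>0$.

Since $c(\psi+\pi)=-c(\psi)$, the function $c$ has zeros. Let $\psi_0$ be one. We show that on either side of $\psi_0$, every solution $w$ has zeros accumulating at $\psi_0$.

Otherwise $w$ or $-w$ defines an orbit with $\psi\to\psi_0$. By (5), $\rho$ and $w'$ are bounded, so $w\to0$. Near $\psi_0$, the function $w''$ has constant sign. Hence $w'$ converges and $w''$ is integrable, which gives $\int\rho/|c|\,d\psi<\infty$. Since $c=O(|\psi-\psi_0|)$, we have $\rho\to0$ along a sequence. Along that sequence $w/(\psi-\psi_0)\to0$, so the limit of $w'$ is zero. The orbit thus comes arbitrarily close to the origin, contrary to (5).

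For $\sigma=-1$, the coefficient in (8) is negative near $\psi_0$, so the zeros of a nonzero solution cannot accumulate. Hence $\sigma=1$.

For $c(\psi)\ne0$, take a nonzero solution vanishing at $\psi$. Let $B(\psi)$ be its next zero in the direction $-\operatorname{sign}c(\psi)$. At zeros of $c$, put $B(\psi)=\psi$. By the accumulation just proved and Sturm's theorems, $B$ is an increasing homeomorphism of $\mathbb R$, and

$$B\ne\mathrm{id},\qquad|B(\psi)-\psi|<\pi/2,\qquad B(\psi+\pi)=B^{-1}(\psi)+\pi. \tag{9}$$

For $c(\psi)\ne0$, the arc between these zeros gives a heteroclinic orbit. It leaves $\beta=-re^{2i\psi}$ at angle $\psi$ and reaches $\beta=\tilde re^{2iB(\psi)}$ at angle $B(\psi)$. Here $r>0$ is arbitrary, and $r,\tilde r$ are the values of $|w'|/2$ at the two ends. Constancy of the Wronskian of $w$ with its derivative with respect to the initial zero gives

$$B'(\psi)=(r/\tilde r)^2. \tag{10}$$

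A second orbit can leave the endpoint at either angle $B(\psi)\pm\pi/2$, provided $c$ is nonzero there. At angle $\vartheta$, the quadratic part of $h$ at this endpoint is $-k\rho^2\tilde r\sin2(\vartheta-B(\psi))$. Thus the turn $+\pi/2$ crosses a quadrant where $h<0$, and the turn $-\pi/2$ crosses one where $h>0$.

We alternate these turns. The departure angle after two arcs is $\Theta(\psi)$, where

$$\Theta=\tilde B\circ B,\qquad\tilde B(\psi)=B(\psi+\pi/2)-\pi/2.$$

By (9), conjugating $\Theta$ by translation through $\pi$ gives $\tilde B^{-1}B^{-1}=B\Theta^{-1}B^{-1}$. So $\Theta$ is conjugate to its inverse by an increasing map. It cannot move all points in one direction, and therefore has a nonempty, $2\pi$-periodic set of fixed points.

Moreover $\Theta\ne\mathrm{id}$. Otherwise $\tilde B=B^{-1}$, and a further conjugation by translation through $\pi/2$ gives $B^{-1}=B$. For an increasing map, this means $B=\mathrm{id}$.

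It follows that there is an interval $J$ whose iterates $\Theta^nJ$ shrink to a fixed point $\psi_*$. Replacing $J$ by an iterate, we can keep all of them as close to $\psi_*$ as we wish. For each $n$, all but finitely many $\psi\in J$ start a chain of $2n$ arcs. One of these satisfies $(\Theta^n)'(\psi)\le|\Theta^nJ|/|J|$. By (10), the corresponding ratios $|b_{2n}|/|b_0|$ tend to infinity.

The even and odd equilibria lie near the rays through $\beta=-e^{2i\psi_*}$ and $\beta=e^{2iB(\psi_*)}$ respectively. These rays are distinct by (9). $\Box$

**Lemma 5.** *Let $h$ have property (B) and be equivalent to $h_\chi+C(q_1,p_1)$, with $\chi>0$ and $C\ne0$. Given $K,\varepsilon>0$, there is a function*

$$g(z)=\sum_{i=1}^4g_i(z_i),\qquad g_i\in C_c^\infty(\mathbb R\setminus\{0\}),\quad|g_i''|\le\varepsilon,$$

*with the following property. For all large $R$, with $\ell=\log R$, there are a pure Gaussian state, a time $T=O(\ell/R)$, and compactly supported symbols $\varphi_t$ transported by the flow of $h(x)+R^2g(x/R)$. They satisfy (b) and (c) of Lemma 1 with $r^2\ge K\langle N\rangle_0$, and*

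$$\|\varphi_t\|_M+\|x\cdot\nabla\varphi_t\|_M\le\ell^{O(1)}\qquad(0\le t\le T). \tag{11}$$

*Proof:* We work in the physical quadratures, with $z=x/R$ and $s=Rt$. Constants may depend on the chain and on $g$, but not on $R$.

*The perturbation.* The map $z\mapsto(z_i|z_i|)_i$ sends distinct rays to distinct rays. So some function $G(z)=\sum d_iz_i|z_i|$ is negative on $\mathcal R_0$ and positive on $\mathcal R_1$. Take a chain from Lemma 4 with $|b_m|^2\ge20K|b_0|^2$ and $(-1)^jG(b_j)<0$ for all $j$.

Choose $g_i$ to be constant, and equal to $d_i\tau|\tau|$, near each value $\tau$ of the $i$th coordinate of a $b_j$. Then multiply $g$ by a small positive constant to obtain $|g_i''|\le\varepsilon$.

In the scaled variables, the flow $\Psi_s$ is that of $h+g/R$. It conserves $E=Rh+g$. Put $\eta=\frac12\min_j|g(b_j)|$. Near $b_j$, the function $g$ is constant, and

$$|E|\le\eta\quad\Longrightarrow\quad\eta\le(-1)^jRh\le\text{const}. \tag{12}$$

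Fix $z_*\in\Gamma_1$ with $|z_*|\le2|b_0|$. Let $0\le\theta\le1$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$. Define

$$u_0(z)=\theta(\ell|z-z_*|)\,\theta(E(z)/\eta),\qquad u_s=u_0\circ\Psi_{-s},\qquad\varphi_t(x)=u_{Rt}(x/R),$$

with $u_s=0$ outside $\Psi_s(\operatorname{supp}u_0)$.

*The classical orbits.* The local stable and unstable manifolds of a normally hyperbolic manifold of equilibria, and their fibrations by limit points, have any prescribed finite smoothness [13]. Straightening them near $b_j$ gives coordinates $(\xi,\zeta,y)$, with $y\in\Pi$, in which

$$\dot\xi=\xi\lambda_+,\qquad\dot\zeta=-\zeta\lambda_-,\qquad\dot y=\xi\zeta\nu,\qquad h=\xi\zeta\mu.$$

The functions $\lambda_\pm,\nu,\mu$ are as smooth as needed and independent of $R$. We have $\lambda_\pm(b_j)=\lambda_j>0$, and $\mu(b_j)\ne0$ because the Hessian of $h$ is nonzero. Fix a small box around $b_j$ with $|\xi|,|\zeta|\le d$.

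Consider the orbits starting in $\operatorname{supp}u_0$. Suppose they enter this box through $|\zeta|=d$, at distance $o(1)$ from $\Gamma_j$, uniformly as $R\to\infty$. By (12), $|\xi\zeta|\asymp1/R$ inside the box. The passage takes time $O(\ell)$, during which $y$ changes by $O(\ell/R)$ and

$$\int(|\xi|+|\zeta|+\ell^{-1})\,ds=O(1). \tag{13}$$

Thus $y=b_j+o(1)$ throughout. Integrating the equation for $\log|\xi|$ shows that the passage time is $(1+o(1))\ell/\lambda_j$. For $j<m$, the sign in (12) makes the orbits leave at distance $o(1)$ from $\Gamma_{j+1}$. They reach the next box in bounded time.

By induction, all these orbits follow the chain. At the time

$$s_R=\ell\Big(\sum_{j=1}^{m-1}\frac1{\lambda_j}+\frac1{2\lambda_m}\Big),$$

they lie within $o(1)$ of $b_m$, with $|\xi|,|\zeta|=R^{-1/2+o(1)}$. Put $T=s_R/R$.

*Derivative bounds.* Fix one of these orbits, and divide it at its times of entry to and exit from the boxes. Between boxes, use the redundant variables $(z,E)$. Inside a box, use $(X,Z,y,E)$, where $X=\log|\xi|$ and $Z=\log|\zeta|$.

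Call a map *tame* if its derivatives of orders $1,\dots,M+1$ at the relevant point of the orbit are bounded by a power of $\ell$, uniformly over the orbits. The function $u_0$ is tame in $(z,E)$. Each piece of the backward flow is also tame:

- Between boxes, the time is bounded and $E$ is unchanged.
- Inside a box, write the vector field in the variables $(X,Z,\ell y)$. All its derivatives of positive order are $O(|\xi|+|\zeta|+\ell^{-1})$. By (13) and Gronwall's inequality, applied successively to the variational equations, the derivatives of its flow are bounded.
- At an entry, $z$ is a tame function of $(X,Z,y)$.
- At an exit, $|\xi|=d$, so $X$ and $y$ are tame functions of $z$. By (12), the remaining variable
$$Z=\log|E-g(b_j)|-\ell-X-\log|\mu(z)|$$
is tame in $(z,E)$.

The number of pieces is fixed. Hence $u_s$ is locally a tame function of the current variables.

Each of these variables $\varpi$, regarded as a function of $z$, has derivatives of order $n\ge1$ of size $O(R^n)$. This holds for $X$ and $Z$ because $|\xi|,|\zeta|\ge\text{const}/R$.

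In addition, $z\cdot\nabla\varpi$ is bounded and obeys the same derivative estimates. For $z$ and $y$ this is clear. For $E$, it follows from

$$z\cdot\nabla E=3E-3g+z\cdot\nabla g.$$

For $X$ and $Z$, note that dilations map orbits to orbits and preserve $\Pi$. The field $z\cdot\nabla$ is therefore tangent to $\xi=0$ and to $\zeta=0$. So $(z\cdot\nabla\xi)/\xi$ and $(z\cdot\nabla\zeta)/\zeta$ are smooth functions independent of $R$. The chain rule and $\partial_x=R^{-1}\partial_z$ now give (11).

At time $s_R$, the quantity $E=g(b_m)\pm\mu e^{\ell+X+Z}$ is itself tame in $(X,Z,y)$. The $z$-derivatives of order $n$ of these variables are at most $R^{n/2+o(1)}$. Hence the derivatives of $\varphi_T$ of orders $1,\dots,M$ tend to zero. Since $0\le\varphi_T\le1$, condition (c) holds with $r=R|b_m|/2$.

*The initial state.* Since $\nabla h(z_*)\ne0$, there is a point $z_R=z_*+O(1/R)$ with $E(z_R)=0$. Take a squeezed vacuum whose Wigner random vector $W$ satisfies $|\nabla h(z_*)\cdot W|<\eta/2$ with probability greater than $3/4$. Displace it by $Rz_R$.

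As $R\to\infty$, we have $E(z_R+W/R)\to\nabla h(z_*)\cdot W$, and the first factor of $u_0$ tends to one. So (b) holds for large $R$. Finally, $\langle N\rangle_0\le5R^2|b_0|^2\le r^2/K$. $\Box$

*Proof of Theorem 1.* The cubic $h_\chi$ conserves $q_1^2+p_1^2+2(q_2^2+p_2^2)$. So statement 2 implies statement 3.

Assume statement 3, and let $V$ be the quantization of the conserved form. It is comparable to $N$ and commutes with $\operatorname{Op}h$. The loss terms of $\mathcal G(V)$ equal $-\kappa V+\text{const}$. Also, $V$ is a combination of $1$, $a_i^*a_j$, $a_ia_j$ and their adjoints, and

$$[a_i^*a_j,f]=a_i^*[a_j,f]-[a_i,f]^*a_j,$$

$$[a_ia_j,f]=a_i[a_j,f]+a_j[a_i,f]-[a_j,[a_i,f]].$$

For sufficiently large $\gamma$, condition (2) and the Cauchy–Schwarz inequality give $i[H,V]\le\kappa V/2+\text{const}$, uniformly over $\mathcal W$.

To construct a trajectory, let $P_n$ be the spectral projection of $V$ for $[0,n]$, and replace $H$ by $H_n=P_nHP_n$. This is a bounded perturbation of the pure loss dynamics, both in trace norm and in the norm $\|V^{1/2}\cdot V^{1/2}\|_1$. Since $i[H_n,V]=P_n\,i[H,V]P_n$, the resulting states satisfy

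$$\frac d{dt}\langle V\rangle_t\le-\frac\kappa2\langle V\rangle_t+\text{const},$$

uniformly in $n$.

The states satisfying a given bound on $\langle V\rangle$ form a trace norm compact set. If $A$ has a Schwartz symbol, then $[H_n,A]\to[H,A]$ in norm, because $H$ is continuous on $\mathcal S$ by the closed graph theorem. By the Arzelà–Ascoli theorem, a subsequence converges to a trajectory of trace one. Lower semicontinuity gives (3). This proves statement 1.

Now suppose statement 2 fails, and fix any $\gamma>0$. If (B) fails, Lemma 2 gives unbounded overshoot with $f=0$. Otherwise, Lemmas 3 and 4 show that Lemma 5 applies. Choose $\varepsilon>0$ with

$$2\varepsilon^2\le\min(\gamma^{-2},\delta_1,\delta_2).$$

For $n=1,2,\dots$, apply Lemma 5 with $K=n$. Write $F_n(x)=R_n^2g^{(n)}(x/R_n)$ and $f_n=\operatorname{Op}F_n$. Let $I_n(f)$ be the integral in Lemma 1(a) for the $n$th family of symbols. Choose the $R_n$ successively, so large that:

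- in each variable, the summand of $F_n$ is supported beyond $n$ and beyond all earlier supports;
- $T_n\le1/n$, and the derivatives of $F_n$ of orders $3,\dots,\max(n,M)$ are bounded by one;
- $I_n(f_1+\dots+f_n)\le1/8$;
- adding $f_n$ changes each of $I_1,\dots,I_{n-1}$ by at most $2^{-n-3}$.

For the third requirement, $D=-\kappa I/2$ together with (4) and (11) gives $I_n(f_n)\le(\log R_n)^{O(1)}/R_n$. The earlier $f_j$ are fixed bounded operators, so they contribute a term of the same order.

For the fourth, each summand of $F_n$ is bounded by $\varepsilon x_i^2$, and its support moves to infinity with $R_n$. Hence $\|[f_n,A]\|\to0$, uniformly over the earlier test operators $A$.

Put $f=\sum_nf_n$. Then $f=\sum_i\mathcal F_i(\hat x_i)$, where $|\mathcal F_i'(\tau)|\le\varepsilon|\tau|$, $|\mathcal F_i''|\le\varepsilon$, and all higher derivatives are bounded. So $f$ preserves $\mathcal S$. The left sides of (2) are at most $\varepsilon^2N$ and $2\varepsilon^2$, which shows that $f\in\mathcal W$.

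Finally, $I_n(f)\le1/4$ for every $n$. Lemma 1 gives $\langle N\rangle_{T_n}\ge c_0n\langle N\rangle_0$ for the $n$th initial state. This is unbounded overshoot, so statement 1 fails. $\Box$

*Proof of Theorem 2.* Part (a) follows from Lemmas 2–4.

For (b), let $v_d$ be the leading form, which has even degree $d$. The symbol of $\mathcal G(V)+cV$ has degree at most $d+1$, and its part of that degree is $X_h\cdot\nabla v_d$. Taking expectations in coherent states of large amplitude shows that this part is nonpositive. It is odd, so it vanishes.

Thus $v_d$ is conserved, and (B) holds. By continuity, $v_d$ takes the same value at all the equilibria of a heteroclinic chain. This excludes the chains of Lemma 4, so $C=0$. $\Box$

The destabilizing $f$ in Theorem 1 is a sum of functions of single quadratures. Each has an entire normally ordered symbol in one mode. Hence $f$ also has the power series form required in [1], with convergence understood between coherent states.

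## III. Robust Stability of an Optical Parametric Amplifier with Additional Cubic Terms

We now return to the model of [1], in which $h=h_\chi$ with $\chi>0$, $h_0=0$, and $L=(\sqrt{\kappa_1}a_1,\sqrt{\kappa_2}a_2)^T$. The sufficiency argument above applies with $V=a_1^*a_1+2a_2^*a_2+1$ and $\kappa=\min(\kappa_1,\kappa_2)$. So the ideal OPA is globally robustly mean square stable for large $\gamma$.

This conclusion has no margin against errors in the cubic coefficients. The cubic forms in two modes make up a space of dimension 20, and the symplectic group has dimension 10. The rotations $(a_1,a_2)\mapsto(e^{i\vartheta}a_1,e^{2i\vartheta}a_2)$ fix $h_\chi$ and preserve the family $h_\chi+C$. The cubics allowed by Theorem 2(a) therefore form a set of dimension at most 14. Every cubic outside this set has unbounded overshoot, however large the loss rates are.

Two examples illustrate the two mechanisms. First, add $\epsilon(a_2^3+a_2^{*3})$ to the OPA Hamiltonian, with real $\epsilon\ne0$. The plane $q_1=p_1=0$ is invariant and carries the flow of a nonzero binary cubic. By observation (i) in Lemma 3, property (B) fails. The overshoot is then unbounded for all $\kappa_1,\kappa_2$, even with $f=0$.

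Second, add $\epsilon(a_1^3+a_1^{*3})$ instead. This cubic passes the test of Theorem 2(a). If it conserved a positive definite quadratic form, it would have property (B), and the chains of Lemma 4 would contradict that conservation law. By Theorem 1, when $\kappa_1=\kappa_2$ it is not robustly mean square stable for any $\epsilon\ne0$ or any $\gamma>0$.

Both effects occur at large amplitude, so they are consistent with the local analysis in [1]. They show that once arbitrary small errors in the cubic coefficients are admitted, some restriction of the kind proposed there, such as saturation or a bound on the fields, cannot be avoided.

## IV. Conclusions

In a resonant two-mode cavity with equal losses, a nonzero cubic Hamiltonian is robustly mean square stable for some sector exactly when it is a Bogoliubov transform of the OPA Hamiltonian. For general quadratic terms and linear couplings, the only further candidates are equivalent to $h_\chi+C(q_1,p_1)$ with $C\ne0$. None of these has a polynomial Lyapunov operator with positive definite leading form. We have not decided whether detuning or unequal losses can stabilize some of them, and the classification does not cover three or more modes.
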